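# A Short Convergence Proof for Asynchronous Proximal Stochastic Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Async-ProxSCVR (Wang et al. 2019) is an asynchronous variance-reduced method for regularized composition problems. We give a short proof of its linear convergence, using one variance lemma and one telescoping sum. The key observation is that the Bregman divergence produced by expanding the objective at the stale point cancels the sampling variance at that same point. We obtain the published contraction factor over the whole published range of step sizes, with inconsistent reads.

The published statement needs one additional clause, and we show that it is false without it: either the components are convex, or the outer mini-batch is large enough. The second alternative places no restriction on the problem and preserves the published query complexity. We also correct and prove the nonconvex theorem, whose published delay condition is insufficient.

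## Introduction

Policy evaluation and risk-averse learning lead to objectives in which one average is nested inside another:

$$\min_{x\in\mathbb R^N} H(x)=f(x)+h(x),\qquad f=\frac1{n_1}\sum_{i=1}^{n_1}f_i,\quad f_i=F_i\circ G,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j. \tag{1}$$

Here $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$ are $C^1$, and $h$ is proper, closed and convex.

Wang et al. (2019) introduced Async-ProxSCVR for this problem. Their main result, Theorem 1, asserts linear convergence when $H$ is strongly convex. A proof has to handle a gradient estimator that is noisy, biased and evaluated at a stale point. That point may even lie outside the domain of $h$, so the usual bound on the variance in terms of the objective gap can be vacuous there.

Related analyses handle staleness by introducing a second, undelayed estimator (Table 1). We show that this is unnecessary. Our contributions are the following.

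- We prove the linear rate in three short steps. The proof uses no undelayed estimator, no auxiliary proximal iterate and no bound on the size of the estimator itself. It also improves the contraction factor and weakens the delay condition.
- We show that the theorem as printed is false, and we supply the missing clause (Assumption 5). The complexity $O((n_1+n_2+\kappa^3)\log(1/\epsilon))$ still holds under the original assumptions on the problem.
- We derive the nonconvex rate from the same lemma, under a corrected delay condition.

Table 1: Linear convergence proofs for related methods. The proofs of Wang et al. (2019) are in a supplement that was not available to us, so we compare only with their statements.

| Analysis | Composition | $h\ne0$ | Treatment of the stale estimator |
|---|---|---|---|
| Fareed and Lodhi (2026) | No | Yes | No delays |
| Huo et al. (2018) | Yes | Yes | No delays |
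| Meng et al. (2017) | No | Yes | Uses an undelayed estimator |
| Shen et al. (2018) | Yes | No | Uses an undelayed estimator |
| This paper | Yes | Yes | Direct cancellation |

### Notations

- $x^*$ is a minimizer of $H$.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\partial G_j$ is the Jacobian of $G_j$.
- $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$ is the Bregman divergence.
- $\operatorname{avg}_i$ is the average over $i\in[n_1]$.
- An upper bound on the step size or the delay is void when its denominator is zero.

## Related Work

**Asynchronous Parallel Algorithms.** The closest argument to ours is that of Feyzmahdavian, Aytekin, and Johansson (2016). They expand $f$ at the stale point and charge both delay and noise to the squared step lengths; for the noise, this device goes back at least to Lan (2012). We borrow that outline. They assume uniformly bounded variance and discard the divergence that we keep. Meng et al. (2017) analyze asynchronous proximal SVRG and use sparsity to reduce the smoothness constant of $f$, as we do. Shen et al. (2018) treat smooth asynchronous composition problems. Their shared-memory theorem rests on four lemmas, one of which compares delayed and undelayed estimators.

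**Variance Reduction Methods.** The epoch argument for proximal SVRG is due to Xiao and Zhang (2014), and Fareed and Lodhi (2026) give a short serial proof. Bounds on the error of the inner estimates appear in Lian, Wang, and Liu (2017) and Huo et al. (2018), and our Lemma 1 is a version of them. Paying for variance with the slack in the convexity inequality is familiar from serial methods such as SAGA (Defazio, Bach, and Lacoste-Julien 2014). Our point is that doing so at the stale point removes the delay from this part of the analysis. The need for more conservative parameters when the components are nonconvex is consistent with the results of Allen-Zhu and Yuan (2016).

## The Async-ProxSCVR Algorithm

We describe one epoch and suppress its index $s$.

**Algorithm 1.** The inputs are a step size $\eta$, an epoch length $m$, batch sizes $A,B,I$ and a point $\tilde x^0\in\operatorname{dom}h$. Set $x_0=\tilde x^s$ and compute $G(x_0)$, $\partial G(x_0)$ and $\nabla f(x_0)$. For $k=0,\dots,m-1$:

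1. Read a vector $\hat x_k$ from the shared memory.
2. Draw batches $A_k,B_k$ from $[n_2]$ and $I_k$ from $[n_1]$, of sizes $A,B,I$.
3. With $g_k=\frac1I\sum_{i\in I_k}\nabla F_i$, compute
$$\begin{aligned}
\hat G_k&=G(x_0)+\frac1A\sum_{j\in A_k}\big(G_j(\hat x_k)-G_j(x_0)\big),\\
\hat J_k&=\partial G(x_0)+\frac1B\sum_{j\in B_k}\big(\partial G_j(\hat x_k)-\partial G_j(x_0)\big),\\
v_k&=\hat J_k^Tg_k(\hat G_k)-\partial G(x_0)^Tg_k(G(x_0))+\nabla f(x_0).
\end{aligned}$$
4. Set $x_{k+1}=\operatorname{Prox}_{\eta h}(x_k-\eta v_k)$.

The next snapshot $\tilde x^{s+1}$ is $x_m$ (Option I) or $\frac1m\sum_{k=1}^m x_k$ (Option II).

Write $d_k=x_{k+1}-x_k$. As in Wang et al. (2019), a read may be inconsistent:

$$\hat x_k=x_{k-\tau_k}+\sum_{j\in J(k)}d_j,\qquad J(k)\subset\{k-\tau_k,\dots,k-1\},\quad 0\le\tau_k\le k. \tag{2}$$

The batches are uniform, with or without replacement. They are independent of each other and of the history up to and including $x_k$ and $\hat x_k$. This is the customary probability model; see Leblond, Pedregosa, and Lacoste-Julien (2018) for a discussion. We write $\mathbb E_k$ for expectation given that history.

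## Convergence Analysis

Assumptions 1–4 are those of Wang et al. (2019).

**Assumption 1** (Lipschitzian Gradients). *For all $i,j$, the maps $\nabla F_i$, $\partial G_j$ and $x\mapsto\partial G_j(x)^T\nabla F_i(G(x))$ are Lipschitz with constants $L_F$, $L_G$ and $L_f$, respectively.*

**Assumption 2** (Bounded Gradients). *For all $i,j$, we have $\|\nabla F_i\|\le B_F$ and $\|\partial G_j\|\le B_G$ everywhere.*

**Assumption 3** (Bounded Delay). *Every delay satisfies $\tau_k\le\tau$.*

Rounding down, we may take $\tau$ to be an integer. Put $\sigma=B_G^4L_F^2/A+B_F^2L_G^2/B$. Averaging over $j$ in Assumption 1 shows that each $\nabla f_i$ is $L_f$-Lipschitz.

We use two elementary facts. First, by (2), $x_k-\hat x_k$ is the sum of a subset of the $\tau$ most recent steps. Each step occurs in at most $\tau$ such sums, so Cauchy–Schwarz gives

$$\sum_{k=0}^{m-1}\|x_k-\hat x_k\|^2\le\tau^2\sum_{k=0}^{m-1}\|d_k\|^2. \tag{3}$$

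Second, if $x^+=\operatorname{Prox}_{\eta h}(x-\eta v)$, then $(x-x^+)/\eta-v$ is a subgradient of $h$ at $x^+$. Hence, for every $z\in\operatorname{dom}h$,

$$h(x^+)-h(z)+\langle v,x^+-z\rangle\le\frac{\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2}{2\eta}. \tag{4}$$

**Lemma 1.** *Under Assumptions 1 and 2, we can write $v_k=\nabla f(\hat x_k)+\xi_k+b_k$, where*

$$\mathbb E_k\xi_k=0,\qquad \mathbb E_k\|\xi_k\|^2\le\frac1I\operatorname{avg}_i\|\nabla f_i(\hat x_k)-\nabla f_i(x_0)\|^2,\qquad \mathbb E_k\|b_k\|^2\le\sigma\|\hat x_k-x_0\|^2.$$

*Proof.* The mean of a uniform batch of $p$ vectors has variance at most $1/p$ times the mean squared norm of the population. Let $\xi_k$ be the centered mean of $\nabla f_i(\hat x_k)-\nabla f_i(x_0)$ over $I_k$. This gives the first two claims. The remainder is

$$b_k=\big(\hat J_k-\partial G(\hat x_k)\big)^Tg_k(\hat G_k)+\partial G(\hat x_k)^T\big(g_k(\hat G_k)-g_k(G(\hat x_k))\big).$$

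Given $A_k$ and $I_k$, the second term is fixed. The first is then a centered mean over $B_k$ of vectors of norm at most $B_FL_G\|\hat x_k-x_0\|$. Thus the second moments of the two terms add.

The second term has norm at most $B_GL_F\|\hat G_k-G(\hat x_k)\|$. Moreover, $\hat G_k-G(\hat x_k)$ is a centered mean over $A_k$ of vectors of norm at most $B_G\|\hat x_k-x_0\|$. Applying the variance bound to $B_k$ and to $A_k$ gives the two terms of $\sigma$. □

### Convergence Analysis in Strongly Convex Case

**Assumption 4.** *The functions $f$ and $h$ are convex, and $H$ is $\mu$-strongly convex.*

The next assumption is the added clause. Example 1 shows that it cannot be deleted.

**Assumption 5.** *Either (a) every $f_i$ is convex, or (b) $I\ge3\eta\mu(A+B)$.*

The theorem also involves a sparsity constant $\Delta$, for which the main text of Wang et al. (2019) points to earlier work. We use the definition given there (Reddi et al. 2015; Meng et al. 2017). Each $f_i$ depends only on a set $e_i$ of coordinates of $x$, and each coordinate belongs to at most a fraction $\Delta\le1$ of these sets. The value $\Delta=1$ is always allowed. With $\ell=L_f\Delta$, smoothness of the $f_i$ gives

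$$D_f(x,y)\le\frac{L_f}2\operatorname{avg}_i\|(x-y)_{e_i}\|^2\le\frac\ell2\|x-y\|^2. \tag{5}$$

We quote one textbook inequality (Nesterov 2004, Theorem 2.1.5). If $\varphi:\mathbb R^N\to\mathbb R$ is convex with $L$-Lipschitz gradient, then

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2L\,D_\varphi(x,y)\qquad\text{for all }x,y. \tag{6}$$

The left side is symmetric, so we may choose the order of the arguments on the right. The proof relies on this choice.

**Theorem 1.** *Let Assumptions 1–5 hold, and let*

$$\eta\le\min\Big\{\frac{\mu}{128\sigma\tau^2},\ \frac1{4L_fI\Delta\tau^2},\ \frac1{6L_f}\Big\}.$$

*Suppose that*

$$\rho:=\frac{\frac2\mu+2\eta c\,(m+1)}{2\eta\,(\frac78-c)\,m}\in(0,1),\qquad\text{where } c:=\frac{12\eta L_f}{I}+\Big(\eta+\frac4\mu\Big)\frac{16\sigma}\mu. \tag{7}$$

*Then Algorithm 1 with Option II satisfies*

$$\mathbb E[H(\tilde x^s)-H(x^*)]\le\rho^s\,[H(\tilde x^0)-H(x^*)].$$

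*Proof.* Condition on the start of an epoch, and put

$$\delta_k=H(x_k)-H(x^*),\qquad r_k=\frac{\|x_k-x^*\|^2}{2\eta},\qquad \alpha=\frac{12\eta L_f}I,\qquad\beta=\frac{40\sigma}{\mu^2}.$$

By (7), $\alpha+\beta\le c<7/8$. By strong convexity, $\|x_k-x^*\|^2\le2\delta_k/\mu$.

*Step 1: expand at the stale point.* Add the identity

$$f(x_{k+1})-f(x^*)=\langle\nabla f(\hat x_k),x_{k+1}-x^*\rangle+D_f(x_{k+1},\hat x_k)-D_f(x^*,\hat x_k)$$

to (4) with $z=x^*$. This gives

$$\delta_{k+1}+D_f(x^*,\hat x_k)\le r_k-r_{k+1}-\frac{\|d_k\|^2}{2\eta}+D_f(x_{k+1},\hat x_k)-\langle\xi_k+b_k,x_{k+1}-x^*\rangle. \tag{8}$$

By (5), $\mathbb E_k\xi_k=0$ and Young's inequality,

$$\begin{aligned}
D_f(x_{k+1},\hat x_k)&\le\ell\|d_k\|^2+\ell\|x_k-\hat x_k\|^2,\\
-\mathbb E_k\langle\xi_k,x_{k+1}-x^*\rangle=-\mathbb E_k\langle\xi_k,d_k\rangle&\le\mathbb E_k\Big[3\eta\|\xi_k\|^2+\frac{\|d_k\|^2}{12\eta}\Big],\\
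-\langle b_k,x_{k+1}-x^*\rangle&\le\frac4\mu\|b_k\|^2+\frac{\delta_{k+1}}8.
\end{aligned} \tag{9}$$

*Step 2: cancel the variance.* In case (a), insert $\nabla f_i(x^*)$ in the bound of Lemma 1. Apply (6) to the pairs $(x^*,\hat x_k)$ and $(x_0,x^*)$ to get

$$3\eta\,\mathbb E_k\|\xi_k\|^2\le\alpha\big(D_f(x^*,\hat x_k)+D_f(x_0,x^*)\big)\le D_f(x^*,\hat x_k)+\alpha\delta_0.$$

Here $D_f(x_0,x^*)\le\delta_0$ because $-\nabla f(x^*)$ is a subgradient of $h$ at $x^*$.

In case (b), note that $\nabla f_i=\partial G^T\,\nabla F_i(G)$ is Lipschitz with constant $B_G^2L_F+B_FL_G$. By Cauchy–Schwarz, the square of this constant is at most $(A+B)\sigma$. Hence $3\eta\,\mathbb E_k\|\xi_k\|^2\le\frac\sigma\mu\|\hat x_k-x_0\|^2$.

Since $D_f\ge0$, in both cases

$$\mathbb E_k\Big[3\eta\|\xi_k\|^2+\frac4\mu\|b_k\|^2\Big]\le D_f(x^*,\hat x_k)+\alpha\delta_0+\frac{5\sigma}\mu\|\hat x_k-x_0\|^2. \tag{10}$$

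Substitute (9) and (10) into (8). The term $D_f(x^*,\hat x_k)$ cancels. Using $\|\hat x_k-x_0\|^2\le2\|x_k-\hat x_k\|^2+\frac8\mu(\delta_k+\delta_0)$, we obtain

$$\begin{aligned}
\tfrac78\,\mathbb E\delta_{k+1}\le{}&\mathbb E[r_k-r_{k+1}]+\beta\,\mathbb E\delta_k+(\alpha+\beta)\delta_0\\
&+\Big(\ell+\frac{10\sigma}\mu\Big)\mathbb E\|x_k-\hat x_k\|^2-\Big(\frac5{12\eta}-\ell\Big)\mathbb E\|d_k\|^2.
\end{aligned} \tag{11}$$

*Step 3: sum over the epoch.* The step size satisfies $\eta\ell\le\frac16$ and $\eta\ell\tau^2\le\frac14$. Thus $\eta\ell(1+\tau^2)$ is at most $\frac13$ if $\tau\le1$, and at most $\frac5{16}$ if $\tau\ge2$. Consequently,

$$\eta\ell(1+\tau^2)+\frac{10\eta\sigma\tau^2}\mu\le\frac13+\frac{10}{128}<\frac5{12}.$$

By (3), the second line of (11) therefore has nonpositive sum over $k=0,\dots,m-1$. Since $r_0\le\delta_0/(\eta\mu)$, summing (11) and using the convexity of $H$ gives

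$$\mathbb E[H(\tilde x^{s+1})-H(x^*)]\le\frac1m\sum_{k=1}^m\mathbb E\delta_k\le\rho'\delta_0,\qquad \rho':=\frac{\frac1{\eta\mu}+\alpha m+\beta(m+1)}{(\frac78-\beta)\,m}. \tag{12}$$

Finally, $\rho'\le\rho$ because $\alpha+\beta\le c$. Iterating over the epochs completes the proof. □

**Remark 1.** The proof of (12) uses the step-size bound and (7) only through

$$\eta\ell\le\tfrac16,\qquad\eta\ell\tau^2\le\tfrac14,\qquad128\eta\sigma\tau^2\le\mu,\qquad\alpha\le1,\qquad\beta<\tfrac78.$$

In particular, the factor $I$ in the delay condition can be dropped. Also, $\ell$ can be any constant for which $D_f(x,y)\le\frac\ell2\|x-y\|^2$. Taking $\ell=L_f\min\{1,I\Delta\}$ shows that Theorem 1 holds for any definition of $\Delta$ under which $f$ is $L_fI\Delta$-smooth.

The next statement needs no assumption on the problem beyond the original ones.

**Corollary 1.** *Let Assumptions 1–4 hold. Choose*

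$$\eta=\frac1{6L_f},\quad m=\Big\lceil16\Big(1+\frac{6L_f}\mu\Big)\Big\rceil,\quad A=\Big\lceil\frac{1024B_G^4L_F^2}{\mu^2}\Big\rceil,\quad B=\Big\lceil\frac{1024B_F^2L_G^2}{\mu^2}\Big\rceil,$$

*and $I=\max\{32,\lceil\mu(A+B)/(2L_f)\rceil\}$. If $\tau^2\le\min\{\frac3{2\Delta},\frac{3\mu L_f}{64\sigma}\}$, then Option II gives*

$$\mathbb E[H(\tilde x^s)-H(x^*)]\le3^{-s}\,[H(\tilde x^0)-H(x^*)].$$

*If every $f_i$ is convex, $I=32$ suffices.*

*Proof.* Assumption 5 and the conditions of Remark 1 hold, with $\alpha\le\frac1{16}$ and $\beta\le\frac{40}{512}<\frac18$. Also $(\frac1{\eta\mu}+\beta)/m\le\frac1{16}$. Hence $\rho'\le(\frac1{16}+\frac1{16}+\frac18)/\frac34=\frac13$. □

**Remark 2.** As in Wang et al. (2019), let $\kappa=\max\{L_F,L_G,L_f\}/\mu$ and treat $B_F,B_G$ as constants. Enlarging $L_f$ if necessary, assume $L_f\ge\mu$. Then $m=O(\kappa)$ and $A,B,I=O(\kappa^2)$. An epoch costs $O(n_1+n_2+m(A+B+I))$ queries, so accuracy $\epsilon$ costs $O((n_1+n_2+\kappa^3)\log(1/\epsilon))$ queries. This count does not depend on $\tau$ in the stated range, which is the published linear speedup claim.

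### Convergence Analysis in General Nonconvex Case

We measure stationarity by $\mathcal G_\eta(x)=\frac1\eta\big(x-\operatorname{Prox}_{\eta h}(x-\eta\nabla f(x))\big)$. The published definition omits the inner factor $\eta$, which we take to be a misprint.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\eta\le\frac1{3L_f\tau}$ and*

$$\frac{L_f}2+12\eta m^2\Big(\sigma+\frac{L_f^2}{2I}\Big)\le\frac1{4\eta}. \tag{13}$$

*Run $S$ epochs with Option I. Let $x_a$ be uniform among the $T=Sm$ iterates $x_0,\dots,x_{m-1}$ of these epochs. Then*

$$\mathbb E\|\mathcal G_\eta(x_a)\|^2\le\frac2\eta\cdot\frac{H(\tilde x^0)-H(x^*)}T.$$

*Proof.* We start with the standard two-step comparison of Reddi et al. (2016) and Li and Li (2018). Put $\bar x=x_k-\eta\mathcal G_\eta(x_k)$ and $w_k=v_k-\nabla f(x_k)$. Apply (4) to $x_{k+1}$ with $z=\bar x$, and to $\bar x$ with $z=x_k$. Adding these two inequalities to $D_f(x_{k+1},x_k)\le\frac{L_f}2\|d_k\|^2$ gives

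$$\begin{aligned}
&H(x_{k+1})-H(x_k)+\frac\eta2\|\mathcal G_\eta(x_k)\|^2+\frac{1-\eta L_f}{2\eta}\|d_k\|^2\\
&\qquad\le-\langle w_k,x_{k+1}-\bar x\rangle-\frac{\|x_{k+1}-\bar x\|^2}{2\eta}\le\frac\eta2\|w_k\|^2.
\end{aligned} \tag{14}$$

Now $w_k=\xi_k+b_k+(\nabla f(\hat x_k)-\nabla f(x_k))$. By (2), $\hat x_k-x_0$ is a sum of distinct steps, so $\|\hat x_k-x_0\|^2\le m\sum_j\|d_j\|^2$. Lemma 1 and (3) then give

$$\eta^2\sum_k\mathbb E\|w_k\|^2\le3\eta^2\Big[m^2\Big(\sigma+\frac{L_f^2}I\Big)+L_f^2\tau^2\Big]\sum_k\mathbb E\|d_k\|^2\le\Big(\frac18+\frac13\Big)\sum_k\mathbb E\|d_k\|^2,$$

where the last step uses (13) and the delay condition. Condition (13) also gives $1-\eta L_f\ge\frac12>\frac18+\frac13$. Summing (14) over an epoch therefore yields

$$\frac\eta2\sum_k\mathbb E\|\mathcal G_\eta(x_k)\|^2\le\mathbb E[H(x_0)-H(x_m)].$$

Sum over the epochs and divide by $\eta T/2$. □

**Remark 3.** Condition (13) is the published one. The published constant $2\eta/(1-2\eta L_f)$ tends to zero with $\eta$ and is evidently a misprint for $2/(\eta(1-2\eta L_f))$, the constant of Huo et al. (2018). Our $2/\eta$ is smaller than the latter.

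The substantive change is the delay condition. The published one involves $\sigma$ but not $L_f$, and Example 3 shows that it does not ensure convergence. Our step size shrinks like $1/\tau$, so we do not recover the claimed linear speedup in the nonconvex case.

## Counterexamples

These examples justify our departures from the printed statements. Let $\phi_R$ be the Huber function, defined by $\phi_R(0)=0$ and $\phi_R'(x)=\max\{-R,\min\{x,R\}\}$. In each example $N=1$, $x^*=0$, $\tilde x^0=1$ and $n_2=A=B$.

**Example 1 (Theorem 1 fails without Assumption 5, even with no delay).** Fix any $I\ge1$, and set

$$\tau=0,\qquad\eta=\frac1{48},\qquad\mu=\frac\eta{6I},\qquad A=B=\frac{1280}{\mu^2},\qquad R=2^m.$$

Let $G_j(x)=x$, $h(x)=\mu x^2/2$ and $n_1=2I$. Let half of the $F_i$ equal $\phi_R$ and the other half $-\phi_R$, so that $f=0$.

Assumptions 1–4 hold with $L_F=L_f=B_G=1$, $B_F=R$ and $L_G=1/R$, and the step-size bound holds. We have $\sigma=2/A$ and $c\le\frac14+80\sigma/\mu^2=\frac38$. Hence $0<\rho<1$ for all large $m$.

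Let $\theta_k$ be the average sign in the batch $I_k$. Then $\mathbb E\theta_k=0$, and $\mathbb E\theta_k^2$ equals $1/I$ with replacement and $1/(2I-1)$ without. Put $t=\eta\mu=\eta^2/(6I)$ and $z_k=1-x_k$. While $|x_k|\le R$, the first epoch has $v_k=-\theta_kz_k$, so

$$z_{k+1}=\frac{t+(1-\eta\theta_k)z_k}{1+t},\qquad z_0=0.$$

By induction $0\le z_k\le2^k-1$, so this recursion holds throughout the epoch. It follows that

$$z_1=\frac t{1+t},\qquad\mathbb Ez_{k+1}^2\ge\frac{1+3t}{(1+t)^2}\,\mathbb Ez_k^2.$$

The factor exceeds $1$ and does not depend on $m$. Since $1-\tilde x^1\ge z_m/m$, we get $\mathbb EH(\tilde x^1)\to\infty$ as $m\to\infty$. The printed theorem would give $\mathbb EH(\tilde x^1)<\mu/2$.

In this example $\eta\mu(A+B)=15360\,I$. Thus the threshold in Assumption 5(b) cannot be lowered by more than an absolute factor.

**Example 2 (Sparsity must refer to the coordinates of $x$).** Wang et al. (2019) describe sparsity informally in terms of the arguments of $F_i$. Measuring $\Delta$ on those arguments alone would not suffice.

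Take $G_j(x)=(x,\dots,x)\in\mathbb R^{n_1}$, $F_i(y)=\phi_1(y_i)$ and $h(x)=x^2/4$. Every $f_i=\phi_1$ is convex, $L_f=1$ and $\mu=\frac12$, while that reading would give $\Delta=1/n_1$. Let $I=1$, $\eta=\frac1{48}$ and $\tau=m-1$, and let every read return $x_0$.

Then $v_k=1$ and $x_{k+1}=(x_k-\eta)/(1+\eta/2)$, which tends to $-2$. So $H(\tilde x^1)>H(\tilde x^0)$ for large $m$. Yet the step-size bound and (7) hold if we choose first $m$, then $n_1$, then $A=B$ sufficiently large.

**Example 3 (The published nonconvex delay condition is insufficient).** Take $G_j(x)=x$, $F_i=\phi_1$ and $h=0$, with all constants in Assumptions 1 and 2 equal to $1$. Set

$$\eta=\tfrac1{12},\qquad m=24,\qquad\tau=23,\qquad n_1=I=m^2,\qquad A=B=2m^2.$$

Then $\sigma=1/m^2$, and (13) reads $2\le3$. The published condition $\eta\le1/\sqrt{12\sigma\tau}$ holds, even with $\tau^2$ in place of $\tau$.

If every read returns $x_0$, then $x_k=(1-k/12)x_0$, so Option I gives $\tilde x^s=(-1)^s$. Hence $\mathbb E\|\mathcal G_\eta(x_a)\|^2$ is a positive constant independent of $T$, and no $O(1/T)$ bound holds.

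## Conclusion

The linear rate of Async-ProxSCVR follows from one variance lemma and one telescoping sum, once the divergence $D_f(x^*,\hat x_k)$ is retained. The argument gives the published step sizes, contraction factor and query complexity. It adds one clause, without which the theorem is false and which can always be met by enlarging the outer batch. The same lemma gives the nonconvex rate under a corrected delay condition.
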